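\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\renewcommand{\labelitemi}{--}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\xx}{\mathbf x}
\newcommand{\zz}{\mathbf z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Min}{m(\CC,\preceq)}
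\newcommand{\CMd}{\CC_{d-\mathrm{CM}}}
\newcommand{\CMt}{\CC_{\tau-\mathrm{CM}}}

\begin{document}
\title{\Large\bf On the Distance from a Copula to the Minimal Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ahn and Fuchs proved that a $d$-dimensional copula which is minimal under the
concordance order minimizes Kendall's tau. We show how little room there is for
stronger necessary conditions that are stable in the uniform metric.
First, every copula lies within uniform distance $1/d$ of a minimal copula.
This constant is exact, and the copulas at distance $1/d$ from the set of
minimal copulas are precisely those with $C(1/d,\dots,1/d)=1/d$.
Second, if Kendall's tau of a copula exceeds its least value by $\varepsilon$,
then the distance from the copula to this set is $O(d\sqrt\varepsilon)$.
The exponent $1/2$ is optimal in every dimension.
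As an application, a measure of concordance that is minimized by all minimal
copulas must have Lipschitz constant greater than $d$ in the uniform metric.
\end{abstract}

\section{Introduction}

Perfect negative dependence of two uniformly distributed random variables can be
described in three equivalent ways:
\begin{itemize}
\item after continuous and strictly increasing transformations, they have a
constant sum,
\item their copula is minimal under the concordance order,
\item their Kendall's tau is as small as possible.
\end{itemize}
All three descriptions make sense for $d\geq3$ variables. They lead to the
$d$-countermonotonic, the minimal and the Kendall-countermonotonic copulas,
respectively.

The first concept is due to Lee and Ahn \cite{LA}, and Lee, Cheung and Ahn
\cite{LCA} showed that it implies minimality; see \cite{CCFR} for its use in
antithetic sampling and \cite{PW} for a survey of related notions.
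The third class was characterized by Fuchs, McCord and Schmidt \cite{FMS}.
The main theorem of Ahn and Fuchs \cite{AF} states that every minimal copula
minimizes Kendall's tau, and they showed by example that the converse fails for
$d\geq4$. These results concern inclusions between classes. They do not tell how
far a copula can be from the minimal ones, or whether a copula that nearly passes
the test given by Kendall's tau is close to a minimal copula.
Extremal distances from the independence copula have been studied recently
\cite{Ans,KST}, but we know of no earlier answer to either question for $d\geq3$.

We answer both questions for the uniform metric. Every copula, including the
comonotonic one, is within $1/d$ of a minimal copula, and we identify all copulas
for which this bound is attained (Theorem \ref{radius}). The constant remains
$1/d$ for every class between the $d$-countermonotonic and the
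Kendall-countermonotonic copulas (Corollary \ref{classes}).
We then prove a quantitative converse of the theorem of Ahn and Fuchs: the
distance to the minimal copulas is at most an absolute constant times $d$ times
the square root of the excess of Kendall's tau over its minimum
(Theorem \ref{stability}). The exponent does not deteriorate with the dimension
and cannot be improved (Examples \ref{sharp}); we do not determine the best
factor in front of it. The second theorem approximates the survival copula at
the same time, which is impossible in the first (Example \ref{exM}).
Both theorems restrict the functionals that could replace Kendall's tau in a
necessary condition for minimality (Corollaries \ref{functionals} and \ref{moc}).

Several ingredients come from earlier work. In the first construction one
randomly chosen coordinate is placed in a tail, as for mutually exclusive risks
\cite{DD} and for the copulas of Wang and Wang \cite{WW}, and is ordered
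oppositely to a sum of the others, as in rearrangement methods \cite{PW}.
What we add is a random truncation which frees this tail for an arbitrary copula
at cost at most $1/d$. The second construction uses shuffles \cite{DF}, Luby's
rule for selecting an independent set in a graph \cite{Lub}, and a vector-valued
Poincar\'e inequality originating in \cite{IHV,Esk}. The resulting theorem is a
removal lemma for comparable pairs of points; for results of this kind on
permutations, which correspond to $d=2$, see \cite{FW}.

\section{Preliminaries}

Throughout, $d\geq2$ and $\I:=[0,1]$. Vectors are compared coordinatewise, and
$\zero$ and $\one$ are the least and the greatest point of $\I^d$.
An \emph{antichain} is a set in which no two distinct points are comparable.
We write $\chi\{\cdot\}$ for indicators and $\delta_\xx$ for Dirac measures.

\subsection*{Copulas}

A \emph{copula} $C$ is the distribution function on $\I^d$ of a probability
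measure $Q^C$ with uniform margins, and $\CC$ is the set of all copulas.
Put $\overline C(\uu):=Q^C[[\uu,\one]]$. Both $C$ and $\overline C$ are
$1$-Lipschitz in each coordinate, and
$1-\sum_k(1-u_k)\leq C(\uu)\leq\min_ku_k$.
As usual, $M(\uu):=\min_ku_k$ and $\Pi(\uu):=\prod_ku_k$.
For $K\subseteq\{1,\dots,d\}$ and a uniform random variable $V$, the reflected
copula $\nu_K(M)$ belongs to the vector with coordinates $1-V$ in $K$ and $V$
outside $K$.

For independent random vectors $\mathbf U,\mathbf U'$ with distribution $Q^C$, let
$$
 t(C):=\int_{\I^d}C\dd Q^C=\PP[\mathbf U\leq\mathbf U'].
$$
\emph{Kendall's tau} is $\kappa^{(\tau)}(C):=(2^dt(C)-1)/(2^{d-1}-1)$.
Its minimum corresponds to $t(C)=0$, so that
$$
 2\,t(C)\leq\kappa^{(\tau)}(C)-\min_{D\in\CC}\kappa^{(\tau)}(D)\leq4\,t(C).
$$
We therefore state our estimates in terms of $t$.

\subsection*{Concordance Order and Countermonotonicity}

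The \emph{concordance order} is defined by $C\preceq D$ if $C\leq D$ and
$\overline C\leq\overline D$ on $\I^d$. Its minimal elements are the
\emph{minimal copulas}; following \cite{AF}, we denote their set by $\Min$.
A copula $C$ is
\begin{itemize}
\item \emph{$K$-countermonotonic} ($K$-CM), where $|K|\geq2$, if
$\sum_{k\in K}g_k(u_k)$ is $Q^C$-almost surely constant for some continuous and
strictly increasing $g_k:\I\to\R$;
\item \emph{Kendall-countermonotonic} ($\tau$-CM) if
$\min\{C(\uu),\overline C(\uu)\}=0$ for all $\uu\in(0,1)^d$.
\end{itemize}
For $K=\{1,\dots,d\}$ one says $d$-CM. We use the following known facts.

\begin{proposition}\label{known}\leavevmode
\begin{enumerate}
\item A copula $C$ is $\tau$-CM if and only if $t(C)=0$; see \cite{FMS}.
\item $\CMd\subseteq\Min\subseteq\CMt$; see \cite{LCA} and
\cite[Theorem 3.9]{AF}.
\item If $1\leq|K|\leq d-1$, then $\nu_K(M)$ is minimal; see
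\cite[Examples 3.3]{AF}.
\end{enumerate}
\end{proposition}

\subsection*{Distances}

Besides the uniform metric $d_\infty(C,D):=\sup|C-D|$ we consider
$d_\pm(C,D):=\max\{\sup|C-D|,\sup|\overline C-\overline D|\}$.
The quantities to be estimated are
$$
 \Delta(C):=\inf_{D\in\Min}d_\infty(C,D),\qquad
 \Delta_\pm(C):=\inf_{D\in\Min}d_\pm(C,D).
$$
For a finite signed measure $\sigma$ on $\I^d$, let $|\sigma|_1$ be its total
variation and let
\begin{equation}\label{norm}
 \|\sigma\|:=\sup_{\uu}\big|\sigma[[\zero,\uu]]\big|
 +\sup_{\uu}\big|\sigma[[\uu,\one]]\big|
 +\sum_{k=1}^d\sup_{s}\big|\sigma[\{\xx:x_k\leq s\}]\big|.
\end{equation}

\section{The Largest Distance to the Minimal Copulas}

This section determines the maximum of $\Delta$ and all its maximizers.
The lower bound comes from a simplex on which all minimal copulas vanish.

\begin{lemma}\label{simplex}
Let $\uu\in(0,1)^d$ satisfy $\sum_ku_k\leq1$. Then $D(\uu)=0$ for every
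$D\in\CMt$. Consequently, $\Delta(C)\geq C(\uu)$ for every $C\in\CC$.
\end{lemma}

\begin{proof}
Let $\mathbf U$ have distribution $Q^D$ and let $N$ count the indices with
$U_k\leq u_k$. Taking expectations in
$\chi\{N=0\}\geq1-N+(d-1)\chi\{N=d\}$ gives
$\overline D(\uu)\geq(d-1)D(\uu)$. One of $D(\uu)$ and $\overline D(\uu)$
vanishes, so $D(\uu)=0$. Now use Proposition \ref{known} (2).
\end{proof}

We also need the minimality of $d$-CM copulas \cite{LCA} without the continuity
assumption on the functions $g_k$.

\begin{lemma}\label{additive}
Let $g_1,\dots,g_d:\I\to\R$ be strictly increasing and let
$g(\uu):=\sum_kg_k(u_k)$. If $D\in\CC$ and $g=0$ holds $Q^D$-almost surely, then
$D$ is minimal.
\end{lemma}

\begin{proof}
There are finite measures $\rho_k,\rho_k'$ with support $\I$ such that
$e^{g_k(s)}=\rho_k[[0,s]]$ and $e^{-g_k(s)}=\rho_k'[[s,1]]$ for all but countably
many $s$. Let $\rho$ and $\rho'$ be the corresponding product measures.
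If $E\preceq D$, then Fubini's theorem gives
$$
 \int e^{g}\dd Q^E=\int\overline E\dd\rho\leq\int\overline D\dd\rho=1,\qquad
 \int e^{-g}\dd Q^E=\int E\dd\rho'\leq\int D\dd\rho'=1.
$$
Since $e^g+e^{-g}\geq2$, equality holds in both places. The function $D-E$ is
continuous and nonnegative and $\rho'$ has full support, so $E=D$.
\end{proof}

We come to the first main result.

\begin{theorem}\label{radius}
Let $C\in\CC$.
\begin{enumerate}
\item There is a minimal copula $D$ with $d_\infty(C,D)\leq1/d$.
\item $\Delta(C)=1/d$ holds if and only if $C(1/d,\dots,1/d)=1/d$.
\end{enumerate}
In particular, $\max_{C\in\CC}\Delta(C)=\Delta(M)=1/d$.
\end{theorem}

\begin{proof}
We construct minimal copulas $D_\gamma$ for $\gamma\in[0,1)$. Assertion (1) needs
only $\gamma=0$; small positive values serve for (2).

\emph{Step 1: Construction.}
Fix $K\subseteq\{1,\dots,d\}$ with $1\leq|K|\leq d-1$ and put
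$$
 \alpha:=\frac{1-\gamma}{d},\qquad b:=\alpha+\gamma,
 \qquad\text{so that}\quad 1-b=(d-1)\alpha .
$$
Let $\mathbf U$ have distribution $Q^C$, and let $A$ be independent of
$\mathbf U$ with distribution function
$$
 G(s):=\frac{s-b}{s(1-b)},\qquad s\in[b,1].
$$
Put $X_k:=\max\{U_k,A\}$ and write $u_*:=\min_ku_k$. For $u_*\geq b$ we have
$$
 H(\uu):=\PP[\mathbf X\leq\uu]=C(\uu)\,G(u_*).
$$
In particular, each $X_k$ is uniform on $[b,1]$.

Choose $\lambda\in(0,\infty)^d$ such that each of the variables
$$
 S_j:=\sum_{k\neq j}\big(\gamma+\lambda_k(X_k-b)\big),\qquad j\in\{1,\dots,d\},
$$
has a continuous distribution function $F_j$. Almost every $\lambda$ will do.
Indeed, an independent copy $\mathbf X'$ almost surely differs from $\mathbf X$
in every coordinate. By Fubini's theorem,
$\PP[\sum_{k\neq j}\lambda_k(X_k-X_k')=0]=0$ for almost every $\lambda$, and this
excludes atoms of $S_j$.

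Let $J$ and $V$ be independent of each other and of $\mathbf X$, with $V$ uniform
on $\I$, $\PP[J=0]=\gamma$ and $\PP[J=j]=\alpha$ for $j\in\{1,\dots,d\}$. Define
$$
 Z_k:=\begin{cases}
 \alpha\,(1-F_k(S_k)),&J=k,\\
 X_k,&J\notin\{0,k\},\\
 \alpha+\gamma(1-V),&J=0,\ k\in K,\\
 \alpha+\gamma V,&J=0,\ k\notin K.
 \end{cases}
$$
The distribution of $Z_k$ is the mixture of the uniform distributions on
$[0,\alpha]$, $[\alpha,b]$ and $[b,1]$ with weights $\alpha$, $\gamma$ and $1-b$.
Hence the distribution function $D_\gamma$ of $\mathbf Z$ is a copula.

\emph{Step 2: Minimality.}
Let $q_k$ be the quantile function of $S_k$, with $q_k(0):=q_k(0+)$. It is
strictly increasing because $F_k$ is continuous. Moreover $q_k\geq\gamma$, and
$q_k(F_k(S_k))=S_k$ almost surely. Put $c_k:=1/|K|$ for $k\in K$ and
$c_k:=1/(d-|K|)$ otherwise, and let
\begin{equation}\label{gk}
 g_k(s):=\begin{cases}
 -q_k(1-s/\alpha),&0\leq s\leq\alpha,\\
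 c_k(2s-\alpha-b),&\alpha<s\leq b,\\
 \gamma+\lambda_k(s-b),&b<s\leq1.
 \end{cases}
\end{equation}
The three pieces take values in $(-\infty,-\gamma]$, $(-\gamma,\gamma]$ and
$(\gamma,\infty)$, so $g_k$ is strictly increasing. Almost surely,
$\sum_kg_k(Z_k)$ equals $-S_j+S_j$ if $J=j\geq1$, and it equals
$\gamma(1-2V)+\gamma(2V-1)$ if $J=0$. By Lemma \ref{additive}, $D_\gamma$ is
minimal.

\emph{Step 3: Proof of (1).}
If $u_*\leq\alpha$, then $C(\uu)$ and $D_\gamma(\uu)$ lie in $[0,\alpha]$ and so
differ by at most $\alpha$. Let $u_*\geq b$, and let $N$ count the indices with
$X_k>u_k$. Conditioning on $J$ gives
\begin{equation}\label{formula}
 D_\gamma(\uu)=\gamma+(1-\gamma)H(\uu)+\alpha\,\PP[N=1].
\end{equation}
Since $C(\uu)\leq u_*$, we obtain
\begin{equation}\label{below}
\begin{aligned}
 C(\uu)-D_\gamma(\uu)
 &\leq u_*\big(1-(1-\gamma)G(u_*)\big)-\gamma\\
 &=u_*-\frac{d}{d-1}(u_*-b)-\gamma\ \leq\ \alpha .
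\end{aligned}
\end{equation}
On the other hand, $\PP[N=1]\leq1-H(\uu)$ and $H(\uu)\leq C(\uu)$ yield
\begin{equation}\label{above}
 D_\gamma(\uu)-C(\uu)\leq b+(1-b)H(\uu)-C(\uu)\leq b\,(1-C(\uu)).
\end{equation}
For $\gamma=0$ we have $\alpha=b=1/d$. Then all points $\uu$ are covered, and
$d_\infty(C,D_0)\leq1/d$.

\emph{Step 4: Proof of (2).}
If $C(\one/d)=1/d$, then $\Delta(C)=1/d$ by (1) and Lemma \ref{simplex}.
Suppose that $C(\one/d)<1/d$. Then the events $\{U_k\leq1/d\}$ do not all agree
almost surely. Take for $K$ the set of those $k$ for which $\{U_k\leq1/d\}$
agrees almost surely with $\{U_1\leq1/d\}$. Then
$$
 c:=\max_{i\in K,\,j\notin K}\PP[U_i\leq1/d,\ U_j\leq1/d]<1/d .
$$
Put $\theta:=d(d-1)/(d(d-1)+1)<1$. We claim that
\begin{equation}\label{strict}
 d_\infty(C,D_\gamma)\leq\max\big\{\alpha,\ \alpha\theta+(d+1)\gamma,\
 c+2\gamma\big\}.
\end{equation}
For small $\gamma>0$ the right-hand side is less than $1/d$, so (2) follows from
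the claim. Points with $u_*\leq\alpha$ were treated in Step 3.

Let $u_*\geq b$ and put $r:=\sum_k(1-u_k)$. If $r\leq\theta$, then
\eqref{above} gives $D_\gamma(\uu)-C(\uu)\leq b\theta$. If $r>\theta$, then
$(d-1)\chi\{N=1\}\leq d-N$ and $\E N=r/(1-b)\geq d\theta/(d-1)$ give
$$
 \PP[N=1]\leq\frac{d}{d-1}\Big(1-\frac{\theta}{d-1}\Big)=\theta ,
$$
and we apply \eqref{formula}. In both cases
\begin{equation}\label{above2}
 D_\gamma(\uu)-C(\uu)\leq\alpha\theta+\gamma ,
\end{equation}
while the opposite difference is bounded by \eqref{below}.

Finally, let $\alpha<u_*<b$. Raising all coordinates below $b$ to $b$ increases
$C$ by at most $d\gamma$ and does not decrease $D_\gamma$. Hence \eqref{above2}
implies $D_\gamma(\uu)-C(\uu)\leq\alpha\theta+(d+1)\gamma$.
For the opposite difference there are two cases.
\begin{itemize}
\item If $u_k\geq b$ for all $k\in K$, or for all $k\notin K$, then
$$
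 D_\gamma(\uu)\geq\PP[J=0,\ \mathbf Z\leq\uu]=u_*-\alpha\geq C(\uu)-\alpha .
$$
\item Otherwise $u_i,u_j<b$ for some $i\in K$ and $j\notin K$. Since
$b\leq1/d+\gamma$, this gives $C(\uu)\leq c+2\gamma$.
\end{itemize}
Thus \eqref{strict} holds.
\end{proof}

Replacing minimality by the sufficient or the necessary condition of
Proposition \ref{known} (2) does not change the constant.

\begin{corollary}\label{classes}
If $\CMd\subseteq\DD\subseteq\CMt$, then
$$
 \max_{C\in\CC}\ \inf_{D\in\DD}d_\infty(C,D)=\frac1d .
$$
\end{corollary}

\begin{proof}
By Lemma \ref{simplex}, the infimum is at least $1/d$ for $C=M$.
For the upper bound, suppose first that $Q^C$ has support $\I^d$, and take
$\gamma=0$ above. Then $\mathbf X$ has support $[b,1]^d$, so the support of $S_k$
is an interval with left endpoint $0$. Hence $q_k$ is continuous with $q_k(0)=0$,
the functions \eqref{gk} are continuous, and $D_0$ is $d$-CM.
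For general $C$, apply this to $(1-\varepsilon)C+\varepsilon\Pi$ and let
$\varepsilon\to0$.
\end{proof}

\begin{example}\label{exM}
For $C=M$, the copula $D_0$ is obtained as follows. Draw $Y$ uniformly from
$[1/d,1]$ and replace one uniformly chosen coordinate of $(Y,\dots,Y)$ by
$(1-Y)/(d-1)$. By Theorem \ref{radius}, no minimal copula is closer to $M$.

The survival function of $M$ cannot be approximated at the same time.
Indeed, $M(\one/2)=\overline M(\one/2)=1/2$, and so Proposition \ref{known} (2)
gives $\Delta_\pm(M)\geq1/2$ in every dimension.
\end{example}

\section{Distance and Kendall's Tau}

We now bound $\Delta_\pm(C)$ in terms of $t(C)$. The approximating copulas will be
shuffles built from finite antichains. By the \emph{antidiagonal} of a cube we
mean its diagonal with direction $(-1,1,\dots,1)$.

\begin{lemma}\label{shuffle}
Let $\mu$ be a probability measure whose support is a finite antichain in $\I^d$
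in which no two points agree in any coordinate. Then there is a minimal copula
$D^\mu$ such that $d_\pm(C,D^\mu)\leq\|\mu-Q^C\|$ for every $C\in\CC$.
\end{lemma}

\begin{proof}
Let $\xx_1,\dots,\xx_n$ be the atoms and $F_1,\dots,F_d$ the marginal
distribution functions of $\mu$. The set
$$
 B_i:=\prod_{k=1}^d[F_k(x_{ik}-),F_k(x_{ik})]
$$
is a cube of side $\mu[\{\xx_i\}]$, and in each coordinate these intervals tile
$\I$. Spreading the mass $\mu[\{\xx_i\}]$ uniformly over the antidiagonal $L_i$ of
$B_i$ therefore defines a copula $D=D^\mu$ with support $L:=\bigcup_iL_i$.

Let $E\preceq D$, and let $\zz$ be a point in the support of $Q^E$ such that no
$z_k$ is an endpoint of one of these intervals. This holds for $Q^E$-almost every
$\zz$. For all small $\varepsilon>0$ we have
$D(\zz+\varepsilon\one)\geq E(\zz+\varepsilon\one)>0$ and
$\overline D(\zz-\varepsilon\one)\geq\overline E(\zz-\varepsilon\one)>0$.
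As $L$ is compact, there are $\uu\in L_i$ and $\vv\in L_j$, for some $i$ and $j$,
with $\uu\leq\zz\leq\vv$. If $i\neq j$, then $x_{jk}<x_{ik}$ for some $k$, and
$$
 z_k\leq v_k\leq F_k(x_{jk})\leq F_k(x_{ik}-)\leq u_k\leq z_k
$$
contradicts the choice of $\zz$. Thus $i=j$, and $\uu=\zz=\vv$ because $L_i$ is
an antichain. We have shown that $Q^E[L]=1$. With finitely many exceptions, a
point of $L$ is determined by its first coordinate. Hence $E=D$, and $D$ is
minimal.

Let $e_0$ be the larger of the first two suprema in \eqref{norm} for
$\sigma=\mu-Q^C$, and let $e_k:=\sup_{s\in\I}|F_k(s)-s|$. The construction couples
$\mathbf Y\sim\mu$ and $\mathbf Z\sim Q^D$ so that $|Y_k-Z_k|\leq e_k$ for all
$k$. With $\mathbf e:=(e_1,\dots,e_d)$ we get
$$
 \PP[\mathbf Y\leq\uu-\mathbf e]\leq D(\uu)\leq\PP[\mathbf Y\leq\uu+\mathbf e].
$$
The Lipschitz property of $C$, regarded as a distribution function on $\R^d$,
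yields $|D-C|\leq e_0+\sum_{k=1}^de_k\leq\|\mu-Q^C\|$. The same argument applies
to the survival functions.
\end{proof}

Our second main result is the following quantitative converse of
\cite[Theorem 3.9]{AF}.

\begin{theorem}\label{stability}
Every $C\in\CC$ satisfies
$$
 2^{-d}\,t(C)\ \leq\ \Delta(C)\ \leq\ \Delta_\pm(C)\ \leq\ 400\,d\,\sqrt{t(C)} .
$$
Moreover, $\Delta_\pm(C)\geq t(C)/2$.
\end{theorem}

\begin{proof}
If $D$ is minimal, then $t(D)=0$. Since $\int D\dd Q^C=\int\overline C\dd Q^D$,
we have
$$
 t(C)=\int(C-D)\dd Q^C+\int(\overline C-\overline D)\dd Q^D .
$$
The right-hand side is at most $2d_\pm(C,D)$. It is also at most
$2^dd_\infty(C,D)$, because inclusion--exclusion gives
$|\overline C-\overline D|\leq(2^d-1)d_\infty(C,D)$. Both lower bounds follow.

For the upper bound, draw $\xx_1,\xx_2,\dots$ independently from $Q^C$. Let
$\mu_n$ be the empirical measure of the first $n$ points, and let $\beta_n$ be the
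proportion of pairs $(i,j)\in\{1,\dots,n\}^2$ for which $\xx_i$ and $\xx_j$ are
comparable. Almost surely, no two points agree in any coordinate,
$\|\mu_n-Q^C\|\to0$ by the Glivenko--Cantelli theorem, and $\beta_n\to2t(C)$ by
the strong law for $U$-statistics. Fix such a sequence.
Lemma \ref{A3} in the appendix provides a probability measure $\mu_n'$ on an
antichain contained in $\{\xx_1,\dots,\xx_n\}$ with
$\|\mu_n'-\mu_n\|\leq40d\sqrt{44\beta_n}$. By Lemma \ref{shuffle},
$$
 \Delta_\pm(C)\leq40d\sqrt{44\beta_n}+\|\mu_n-Q^C\|
 \ \longrightarrow\ 40d\sqrt{88\,t(C)}\leq400\,d\sqrt{t(C)} . \qedhere
$$
\end{proof}

Neither exponent of $t(C)$ can be improved, whatever the dimension.

\begin{examples}\label{sharp}\leavevmode
\begin{enumerate}
\item For $a\in(0,1/d]$ consider the cubes
\begin{align*}
 B_1&:=[1-da,\,1-(d-1)a]\times[0,a]^{d-1},\\
 B_2&:=[1-(d-1)a,\,1]\times[a,da]^{d-1},\\
 B_3&:=[0,\,1-da]\times[da,1]^{d-1}.
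\end{align*}
Let $C_a$ be the copula which spreads the masses $a$, $(d-1)a$ and $1-da$
uniformly over their antidiagonals. Up to a null set, two independent points
satisfy $\mathbf U\leq\mathbf U'$ exactly when $\mathbf U\in B_1$ and
$\mathbf U'\in B_2$. Hence $t(C_a)=(d-1)a^2$. The coordinates of the greatest
point of $B_1$ sum to $1$, so Lemma \ref{simplex} gives
$$
 \Delta(C_a)\geq a=\sqrt{\frac{t(C_a)}{d-1}} .
$$
\item Cover the support of $\nu_{\{1\}}(M)$ by $n$ cubes of side $1/n$, and
reflect the first coordinate within each cube. The resulting copula $E_n$
satisfies $t(E_n)=1/(2n)$. Only one coordinate has been moved, by at most $1/n$,
and so $\Delta_\pm(E_n)\leq1/n=2\,t(E_n)$.
\end{enumerate}
\end{examples}

\begin{remark}
The best constant $c(d)$ in $\Delta\leq c(d)\sqrt t$ thus lies between
$(d-1)^{-1/2}$ and $400d$. For $d=2$ it equals $1$, since then
$\Delta(C)=\sup\min\{C,\overline C\}$ and $t(C)\geq C(\uu)\overline C(\uu)$ for
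all $\uu$. Its value for $d\geq3$ remains open.
\end{remark}

The two main theorems combine into a bound which does not involve the dimension.
The second one also shows that independence is exponentially close to minimality.

\begin{corollary}
We have $\Delta(C)\leq20\,t(C)^{1/4}$ for every $C\in\CC$, and
$\Delta_\pm(\Pi)\leq400\,d\,2^{-d/2}$.
\end{corollary}

\begin{proof}
Multiply the bounds $\Delta(C)\leq1/d$ and $\Delta(C)\leq400d\sqrt{t(C)}$.
For the second claim use $t(\Pi)=2^{-d}$.
\end{proof}

In contrast to Corollary \ref{classes}, the upper bound of
Theorem \ref{stability} fails for $d\geq3$ if minimal copulas are replaced by
$K$-CM copulas. The obstruction is a cancellation condition of the kind used in
additive measurement theory \cite{Sco}.

\begin{example}
Take the three cyclic shifts of $(1,3,5)/7$ and the three cyclic shifts of
$(2,6,4)/7$, repeating the last coordinate if $d>3$. These six points form an
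antichain. Let $\mu$ be the uniform distribution on them. Then $D^\mu$ is minimal,
so $t(D^\mu)=0$.

A copula $E$ with $d_\infty(D^\mu,E)<2^{-d}/6$ charges the interior of each of the
six cubes used for $D^\mu$. If $E$ were $K$-CM, we could choose one point in each
interior so that $\sum_{k\in K}g_k(u_k)$ has the same value at all six. In every
coordinate, however, the first three points occupy the first, third and fifth
sixth of $\I$, and the other three occupy the second, fourth and last. The total
over the first three points is therefore strictly smaller, a contradiction.
\end{example}

\section{Measures of Concordance}

Ahn and Fuchs single out Kendall's tau among the measures of concordance because
all minimal copulas minimize it. Our estimates limit what any continuous
functional with this property can detect.

\begin{corollary}\label{functionals}
Let $\kappa:\CC\to\R$ attain its least value $\kappa_0$ at every minimal copula.
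\begin{enumerate}
\item If $\kappa$ is continuous, then every minimizer of Kendall's tau minimizes
$\kappa$.
\item If $\kappa$ is $L$-Lipschitz with respect to $d_\infty$, then every
$C\in\CC$ satisfies
$$
 \kappa(C)-\kappa_0\leq L\,\min\big\{1/d,\ 400\,d\sqrt{t(C)}\big\}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{stability}, $t(C)=0$ implies $\Delta(C)=0$, which gives (1).
In (2) we have $\kappa(C)-\kappa_0\leq L\Delta(C)$, and Theorems \ref{radius} and
\ref{stability} apply.
\end{proof}

The choice $\kappa=\Delta$ shows that the constant $1/d$ and the exponent $1/2$
in (2) are optimal.

Two of the axioms for a measure of concordance in \cite{AF} require that
$\kappa(M)=1$ and that the values of $\kappa$ at the $2^d$ reflections of a copula
sum to zero. Only these two are needed for our last result.

\begin{corollary}\label{moc}
If a measure of concordance is minimized by every minimal copula and is
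$L$-Lipschitz with respect to $d_\infty$, then
$$
 L\geq\frac{2^{d-1}}{2^{d-1}-1}\;d .
$$
\end{corollary}

\begin{proof}
Two of the reflections of $M$ equal $M$, and the others are minimal by
Proposition \ref{known} (3). Hence $2+(2^d-2)\kappa_0=0$, while
Corollary \ref{functionals} gives $1-\kappa_0\leq L/d$.
\end{proof}

\appendix
\section{Appendix}

It remains to approximate a finite set with few comparable pairs by a weighted
antichain. We select each point with a probability inversely proportional to the
number of points comparable to it, resolve conflicts, and weight the survivors so
that the result is unbiased. The first two lemmas control the fluctuations of this
random measure. Put $T:=5\sqrt2\,d$, and let $\varepsilon_1,\dots,\varepsilon_n$
be independent symmetric random signs.

Inequalities of the following kind characterize Vapnik--Chervonenkis classes
\cite{Pis}. For orthants an explicit constant is easy to obtain.

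\begin{lemma}\label{A1}
Finitely supported signed measures $\sigma_1,\dots,\sigma_n$ on $\I^d$ satisfy
$$
 \E\Big\|\sum_i\varepsilon_i\sigma_i\Big\|
 \leq T\Big(\sum_i|\sigma_i|_1^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
First let $\sigma_i=c_i\delta_{\xx_i}$ with $c_i\geq0$, and put
$c:=(\sum_ic_i^2)^{1/2}$. Order the points by their $k$-th coordinate. By L\'evy's
maximal inequality, the largest absolute partial sum of the $\varepsilon_ic_i$ has
second moment at most $2c^2$. Thus
\begin{equation}\label{levy}
 \E\sup_s\Big|\sum_i\varepsilon_ic_i\,\chi\{x_{ik}\leq s\}\Big|\leq\sqrt2\,c .
\end{equation}
The contraction principle \cite[Theorem 4.12]{LT} states that
$$
 \E\sup_{y\in\Theta}\Big|\sum_i\varepsilon_i\varphi_i(y_i)\Big|
 \leq2\,\E\sup_{y\in\Theta}\Big|\sum_i\varepsilon_iy_i\Big|
$$
for bounded $\Theta\subseteq\R^n$ and $1$-Lipschitz functions $\varphi_i$ with
$\varphi_i(0)=0$. Take $y_i=c_i\sum_k\chi\{x_{ik}\leq u_k\}$, where $\uu$ ranges
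over $\I^d$, and $\varphi_i(y):=\max\{y-(d-1)c_i,0\}$. Then
$\varphi_i(y_i)=c_i\chi\{\xx_i\leq\uu\}$. By \eqref{levy}, the first supremum in
\eqref{norm} has expectation at most $2\sqrt2\,dc$. The second one has the same
bound by symmetry, and the remaining ones contribute at most $\sqrt2\,dc$.

A general nonzero $\sigma_i$ is the expectation of a random measure
$\pm|\sigma_i|_1\delta_{\xx}$, where an atom $\xx$ is drawn with probability
$|\sigma_i[\{\xx\}]|/|\sigma_i|_1$ and the sign is that of its mass. Make these
choices independently of the $\varepsilon_i$, absorb the signs into the
$\varepsilon_i$, and apply Jensen's inequality.
\end{proof}

The next lemma is a two-norm version of the Poincar\'e inequality of Ivanisvili,
van Handel and Volberg \cite{IHV}, in the biased form due to Eskenazis
\cite[Theorem 14]{Esk}. The proof follows their semigroup method.

\begin{lemma}\label{A2}
Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent Bernoulli variables, and let
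$f$ map $\{0,1\}^n$ to the finitely supported signed measures on $\I^d$. Put
$\partial_if:=f-\E_if$, where $\E_i$ averages the $i$-th argument with respect to
the distribution of $\xi_i$. Then
$$
 \E\|f(\xi)-\E f(\xi)\|\leq4T\Big(\sum_i\E|\partial_if(\xi)|_1^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $h(s):=\big(\prod_i(\mathrm{id}-s\partial_i)f\big)(\xi)$, so that
$h(0)=f(\xi)$ and $h(1)=\E f(\xi)$. Fix $s\in(0,1)$. Let $\xi'$ be a copy of $\xi$
and let $\eta_1,\dots,\eta_n$ be Bernoulli variables with mean $s$, all
independent of each other and of $\xi$. Put $\zeta_i:=\xi_i'$ if $\eta_i=1$ and
$\zeta_i:=\xi_i$ otherwise. Let $\zeta^{(i)}$ be $\zeta$ with the $i$-th
coordinate reset to $\xi_i$. This vector is distributed as $\xi$, and $\eta_i$ is
independent of $(\xi,\zeta^{(i)})$. With
$Y_i:=s^{-1}\eta_i\,\partial_if(\zeta^{(i)})$, the product rule gives
$$
 -h'(s)=\sum_i\E\big[\partial_if(\zeta^{(i)})\,\big|\,\xi\big]
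 =\E\Big[\sum_iY_i\,\Big|\,\xi\Big].
$$
Given $(\eta,\zeta)$, the variables $\xi_i$ with $\eta_i=1$ are independent and
have their original distributions. So the $Y_i$ are conditionally independent and
centred. Jensen's inequality, symmetrization and Lemma \ref{A1} yield
\begin{align*}
 \E\|h'(s)\|\leq2\,\E\Big\|\sum_i\varepsilon_iY_i\Big\|
 &\leq2T\Big(\sum_i\E|Y_i|_1^2\Big)^{1/2}\\
 &=\frac{2T}{\sqrt s}\Big(\sum_i\E|\partial_if(\xi)|_1^2\Big)^{1/2}.
\end{align*}
Integration over $s$ completes the proof.
\end{proof}

The selection in the final lemma is one round of Luby's algorithm \cite{Lub}.
Giving priority to points of high degree ensures that a selected point removes,
in mean square, no more weight than a constant multiple of its own.

\begin{lemma}\label{A3}
Let $\mu$ be the uniform distribution on distinct points
$\xx_1,\dots,\xx_n\in\I^d$, and let $\beta$ be the proportion of pairs
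$(i,j)\in\{1,\dots,n\}^2$ for which $\xx_i$ and $\xx_j$ are comparable, including
those with $i=j$. Then there is a probability measure $\mu'$ on an antichain
contained in $\{\xx_1,\dots,\xx_n\}$ such that
$$
 \|\mu'-\mu\|\leq40\,d\sqrt{44\,\beta}.
$$
\end{lemma}

\begin{proof}
Write $i\sim j$ if $i\neq j$ and $\xx_i,\xx_j$ are comparable, and put
$a_i:=1+|\{j:j\sim i\}|$, so that $\sum_ia_i=\beta n^2$. Number the points so that
$a_1\geq\dots\geq a_n$. Let $\xi_i$ be independent Bernoulli variables with means
$p_i:=1/(2a_i)$. Since $p_j\leq p_i$ for $j<i$, we have
$$
 r_i:=\prod_{j<i,\ j\sim i}(1-p_j)\geq1-(a_i-1)p_i\geq\frac12 .
$$
Define
$$
 w_i:=\frac{\xi_i}{p_ir_i}\prod_{j<i,\ j\sim i}(1-\xi_j),\qquad
 f(\xi):=\frac1n\sum_iw_i\,\delta_{\xx_i}.
$$
Then $\E w_i=1$ and $0\leq w_i\leq4a_i\xi_i$, and $w_iw_j=0$ whenever $i\sim j$.
Thus $f(\xi)$ is carried by an antichain and $\E f(\xi)=\mu$.

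Switching $\xi_i$ affects only $w_i$ and the $w_j$ with $j>i$ and $j\sim i$. It
changes $nf(\xi)$ in total variation by at most
$$
 R_i:=4a_i+4\sum_{j>i,\ j\sim i}a_j\xi_j ,
$$
which is independent of $\xi_i$. The sum has fewer than $a_i$ terms, each with
$a_jp_j=1/2$ and $a_j\leq a_i$. Hence $\E R_i\leq6a_i$ and
$\operatorname{Var}R_i\leq8a_i^2$, so that $\E R_i^2\leq44a_i^2$. From
$|\partial_if(\xi)|_1\leq|\xi_i-p_i|R_i/n$ we obtain
$$
 \sum_i\E|\partial_if(\xi)|_1^2\leq\frac1{n^2}\sum_i44\,p_ia_i^2=22\,\beta .
$$
By Lemma \ref{A2}, some realization $\sigma$ of $f(\xi)$ satisfies
$\|\sigma-\mu\|\leq4T\sqrt{22\beta}$.

Write $\sigma=z\mu'$ with $z\geq0$ and a probability measure $\mu'$ on an
antichain, taking $\mu':=\delta_{\xx_1}$ if $\sigma=0$. Each of the $d+2$ suprema
in $\|\sigma-\mu\|$ is at least $|z-1|$. Therefore
$\|\mu'-\sigma\|=(d+2)|z-1|\leq\|\sigma-\mu\|$, and
$$
 \|\mu'-\mu\|\leq8T\sqrt{22\beta}=40\,d\sqrt{44\,\beta}. \qedhere
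$$
\end{proof}

\end{document}
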